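\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\Box$\par\medskip}

\title{Linear Convergence of the Proximal Augmented Lagrangian Method for Non-Convex Conic Programming from Arbitrary Initial Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-convex problems with non-unique Lagrange multipliers, the local theory of augmented Lagrangian methods requires an initial multiplier close to a noncritical one. From other starting points the iterates can be attracted to a critical multiplier and converge sublinearly. We prove that a sufficiently weighted proximal term removes this obstruction. Suppose that \emph{some} multiplier satisfies the second-order sufficient condition. Then the inexact proximal augmented Lagrangian method (PALM), with large fixed parameters and a primal start near the solution, converges from every initial multiplier in any prescribed bounded set. Every generated sequence converges R-linearly if the constraint set is polyhedral or, for general conic constraints, if some multiplier is strictly complementary. This holds without a constraint qualification, and even if the KKT error bound fails at the limit. For equality constraints, the exact method converges from almost every such starting point to a multiplier satisfying the second-order sufficient condition, and the existence of such a multiplier is also necessary for linear convergence from a set of positive measure. Without the proximal term, the linear rate can fail on an open set of starting points for every penalty parameter.

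\vskip 12pt\noindent\textbf{Key words}: proximal augmented Lagrangian method, critical multiplier, second-order sufficient condition, conic programming, linear convergence.

\vskip 12pt\noindent\textbf{MSC 2020}: 90C30, 90C22, 65K05
\end{abstract}

\section{Introduction}

We are concerned with the conic program
\begin{equation}\label{1.1}
\min_{x\in X}\ f(x)\quad\mbox{s.t.}\quad g(x)\in K .
\end{equation}
Here $X$ and $H$ are finite-dimensional Euclidean spaces, $f:X\to\mathbb R$ and $g:X\to H$ are smooth, and $K\subset H$ is closed, convex and $\mathcal C^2$-cone reducible. The main examples are nonlinear programs (NLP) and nonlinear second-order cone and semidefinite programs. The augmented Lagrangian of (\ref{1.1}) is
\[
\mathcal L(x,\lambda,c):=f(x)+\frac c2\dist^2\big(g(x)+c^{-1}\lambda,K\big)-\frac1{2c}\|\lambda\|^2 .
\]
Given a penalty parameter $c>0$ and a weight $\theta\ge0$, one obtains $x^{k+1}$ by approximately minimizing
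\begin{equation}\label{1.2}
\phi_k(x):=\mathcal L(x,\lambda^k,c)+\frac{\theta}{2c}\|x-x^k\|^2,
\end{equation}
and then sets
\begin{equation}\label{1.3}
\lambda^{k+1}:=\lambda^k+c\left[g(x^{k+1})-\Pi_K\big(g(x^{k+1})+c^{-1}\lambda^k\big)\right].
\end{equation}
For $\theta=0$ this is the augmented Lagrangian method (ALM) of Hestenes \cite{Hestenes} and Powell \cite{Powell}. For $\theta=1$ it is Rockafellar's proximal augmented Lagrangian method (PALM) \cite{Rock76}. Any other $\theta>0$ gives Rockafellar's method as well, applied with penalty $c/\theta$ to the rescaled constraint $\sqrt\theta\,g(x)\in\sqrt\theta\,K$.

Linear rates for the ALM on non-convex problems were first obtained under assumptions that make the multiplier unique \cite{Bertsekas,SSZ,KS}. Fern\'andez and Solodov \cite{FS12} showed that for NLP the second-order sufficient condition (SOSC) is enough. For equality constraints, Izmailov, Kurennoy and Solodov \cite{IKS} weakened the SOSC to noncriticality of the multiplier. Non-polyhedral problems with non-unique multipliers were treated in \cite{HMS,WD,HS} under the SOSC and a calmness condition. For the PALM, the corresponding results are due to Izmailov and Solodov \cite{IS22} for NLP, and to Zhang and Zhang \cite{ZZ} for (\ref{1.1}). The latter paper, which is our starting point, establishes local Q-linear convergence under the SOSC and calmness of the multiplier mapping.

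All of these results for non-unique multipliers assume that $\lambda^0$ is close to a multiplier at which the KKT residual bounds the distance to the solution set. A good primal starting point does not supply such a $\lambda^0$. The multiplier set usually also contains \emph{critical} multipliers, at which this error bound fails, and these tend to attract the dual iterates and slow them down. The effect has been documented for Newton-type methods, including stabilized sequential quadratic programming \cite{IS11,IS15}, and for the ALM \cite{Izm11,IU12}. The local theory therefore leaves open how the PALM behaves when no good multiplier estimate is available. It also gives the ALM and the PALM the same guarantees, so it does not show what the proximal term contributes.

We address both questions. Assume that second derivatives are locally Lipschitz and that the SOSC holds at $\bar x$ for at least one multiplier, which need not be known. Prescribe any bounded set of initial multipliers. For all large fixed $c\ge\theta$, with $\theta$ large and $x^0$ near $\bar x$, we prove the following.
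\begin{enumerate}
\item The PALM is well defined and converges to a KKT point $(\bar x,\hat\lambda)$.
\item \emph{Every} generated sequence converges R-linearly, whether or not $\hat\lambda$ is critical (Theorem \ref{thm:main}). For NLP nothing more is assumed. For non-polyhedral $K$ we assume that some multiplier is strictly complementary on the non-polyhedral block.
\item For equality constraints and exact steps, $\hat\lambda$ satisfies the SOSC for almost every starting point. If no multiplier satisfies the SOSC, then linear convergence occurs only from a null set (Theorem \ref{thm:ae}).
\end{enumerate}
The second statement and the first half of the third fail for the ALM with any penalty parameter, and they can fail for $\theta=1$ if the constraints are not rescaled (Proposition \ref{prop:example}).

The mechanism is visible for $f=0$, $g(x)=x^2/2$ and $K=\{0\}$, where $\lambda=0$ is the critical multiplier. The PALM is the implicit Euler scheme for $\theta\dot x=-\lambda x$, $\dot\lambda=x^2/2$. This flow conserves $\frac\theta2x^2+\lambda^2$, so its trajectories go around the critical point and end where $\lambda>0$. In general this energy is not conserved. We show that, for large $\theta$, a slowly moving sequence can lose only a small fraction of its energy relative to its limit. Since it must lose all of it, it cannot move slowly.

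Two recent lines of work are related. For convex conic programs, linear rates for splitting methods are known when the \emph{limit} is strictly complementary \cite{DLY}, and Ding and Yang \cite{DY} force such a limit for linear semidefinite programs by using a log-determinant geometry. Lin et al.\ \cite{LYCM} analyze fixed-penalty ADMM for non-convex composite problems with non-unique multipliers, assuming an error bound for restoring feasibility. Our result concerns the unmodified Euclidean method on non-convex problems, and allows the feasible set to have no Lipschitz error bound.

Section 2 states the assumptions and derives the inequalities that replace the KKT error bound. Section 3 contains the convergence analysis, and Section 4 gives concluding remarks.

\section{Notations and preliminaries}

We write $B_\delta(x)$ for a closed ball. For a closed convex set $S$, the projection, tangent cone, normal cone and relative interior are $\Pi_S$, $\mathcal T_S$, $\mathcal N_S$ and $\operatorname{ri}S$. The polar of a cone $S$ is $S^\circ$. The derivative of a map $g$ is $g'(x)$, with adjoint $\nabla g(x)$. For a self-adjoint operator $W$ we put $W[d]:=\la Wd,d\ra$, and for $z=(x,\lambda)$ we put $\|z\|_\theta^2:=\theta\|x\|^2+\|\lambda\|^2$. Completing the square gives
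\begin{equation}\label{2.1}
\mathcal L(x,\lambda,c)=\min_u\Big\{f(x)+\la\lambda,u\ra+\frac c2\|u\|^2\ \Big|\ g(x)-u\in K\Big\}.
\end{equation}
The minimum is attained at $u=g(x)-\Pi_K(g(x)+c^{-1}\lambda)$, which satisfies $\lambda+cu\in\mathcal N_K(g(x)-u)$.

\subsection{Optimality conditions and assumptions}

Let $L(x,\lambda):=f(x)+\la\lambda,g(x)\ra$. Fix a point $\bar x$ with $\bar y:=g(\bar x)\in K$ whose multiplier set
\[
\Lambda:=\{\lambda\in N\mid\nabla_xL(\bar x,\lambda)=0\},\qquad N:=\mathcal N_K(\bar y),
\]
is non-empty. The critical cone is $C:=\{d\mid g'(\bar x)d\in\mathcal T_K(\bar y),\ \la\nabla f(\bar x),d\ra=0\}$.

\begin{definition}
The set $K$ is $\mathcal C^2$-cone reducible at $\bar y$ if there are a neighborhood $U$ of $\bar y$, a pointed closed convex cone $Q$ in a Euclidean space $E$, and a $\mathcal C^2$ map $\Theta:U\to E$ such that $\Theta(\bar y)=0$, $\Theta'(\bar y)$ is onto, and $K\cap U=\Theta^{-1}(Q)$.
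\end{definition}

\begin{definition}
The SOSC holds at $\lambda\in\Lambda$ if, with $\mathcal T_K^2$ denoting the second-order tangent set,
\begin{equation}\label{2.2}
\nabla^2_{xx}L(\bar x,\lambda)[d]-\sup\big\{\la\lambda,w\ra\mid w\in\mathcal T_K^2(\bar y,g'(\bar x)d)\big\}>0\quad\mbox{for all }d\in C\setminus\{0\}.
\end{equation}
\end{definition}

We use the following assumptions. The first is in force unless stated otherwise.
\begin{itemize}
\item[(A1)] $K$ is $\mathcal C^2$-cone reducible at $\bar y$, and $f$, $g$, $\Theta$ have locally Lipschitz second derivatives.
\item[(A2)] The SOSC holds at some $\bar\lambda\in\Lambda$.
\item[(A3)] $H=H_1\times H_2$ and $K=K_1\times K_2$, where $K_1$ is polyhedral and some $(\lambda_1,\lambda_2)\in\Lambda$ has $\lambda_2\in\operatorname{ri}\mathcal N_{K_2}(\bar y_2)$. Either block may be absent.
\end{itemize}
For polyhedra, second-order cones, semidefinite cones and their products, $\Theta$ can be chosen analytic. Assumption (A3) always holds for NLP.

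In all proofs we normalize $\bar x=0$ and $f(\bar x)=0$. Composing $\Theta$ with a linear isomorphism, we also arrange that $E$ is a subspace of $H$ and $\Theta'(\bar y)=\Pi_E$. By the change of coordinates rule \cite[Exercise 6.7]{RW}, $N$ is then the polar of $Q$ in $E$, and
\begin{equation}\label{2.3}
\mathcal N_K(y)=\{\Theta'(y)^*\nu\mid\nu\in N,\ \la\nu,\Theta(y)\ra=0\}\quad\mbox{for }y\in K\mbox{ near }\bar y .
\end{equation}
Put $G:=\Theta\circ g$, $A:=G'(0)$ and, for $\nu\in E$,
\[
\ell(x,\nu):=f(x)+\la\nu,G(x)\ra,\qquad b(\nu):=\nabla f(0)+A^*\nu,\qquad W(\nu):=\nabla^2_{xx}\ell(0,\nu).
\]
Then $\Lambda=\{\nu\in N\mid b(\nu)=0\}$ and
\begin{equation}\label{2.4}
C=\{d\mid Ad\in Q,\ \la\nabla f(0),d\ra=0\}=\{d\mid\la b(\nu),d\ra\le0\mbox{ for all }\nu\in N\}.
\end{equation}
Indeed, a vector $d$ in the last set has $Ad\in Q$ and $\la\nabla f(0),d\ra\le0$, while $\la\nabla f(0),d\ra=-\la\lambda,Ad\ra\ge0$ for $\lambda\in\Lambda$. The other inclusion is clear.

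The left-hand side of (\ref{2.2}) equals $W(\lambda)[d]$; see \cite[Section 3.4.4]{BS}. Hence the multipliers satisfying the SOSC form a relatively open subset of the convex set $\Lambda$. Whenever (A2) and (A3) both hold, we move $\bar\lambda$ slightly toward the multiplier in (A3), so that \emph{$\bar\lambda$ has both properties}.

Fix an arbitrary number $M>\|\bar\lambda\|$. The symbols $O(\cdot)$, $\lesssim$ and $\beta$ stand for constants that depend only on the problem data, $\bar\lambda$ and $M$. The value of $\beta$ may change from line to line.

\subsection{Growth and monotonicity inequalities}

For small $x$ and $u$ with $y:=g(x)-u\in K$, we write
\[
p:=\Theta(y)\in Q,\qquad\omega:=\|x\|+\|u\|,\qquad t:=\|x\|^2+\|u\|,\qquad\pi:=-\la\bar\lambda,p\ra\ge0 .
\]

\begin{lemma}\label{lem:exp}
There is $\delta_0\in(0,1]$ such that the following holds when $\|x\|,\|u\|\le\delta_0$ and $y\in K$. For every $\lambda^*\in\Lambda\cap B_M(0)$,
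\begin{align}
Ax-p&=\Pi_Eu+O(\|x\|^2+\omega\|u\|)=O(t),\label{2.5}\\
f(x)+\la\lambda^*,u\ra&=\tfrac12W(\lambda^*)[x]-\la\lambda^*,p\ra+O(\omega t).\label{2.6}
\end{align}
Every $\lambda\in\mathcal N_K(y)\cap B_M(0)$ has the form $\lambda=\Theta'(y)^*\nu$ with $\nu\in N$, $\la\nu,p\ra=0$, $\|\nu\|\le2M$ and $\|\lambda-\nu\|\lesssim\omega$, and
\begin{align}
\nabla_xL(x,\lambda)&=\nabla_x\ell(x,\nu)+O(\|u\|)=b(\nu)+W(\nu)x+O(t),\label{2.7}\\
f(x)+\la\lambda,u\ra&=\la b(\nu),x\ra+\tfrac12W(\nu)[x]+O(\|x\|^3+\|u\|^2),\label{2.8}\\
2\la\lambda^*-\lambda,u\ra&=W(\lambda^*)[x]-W(\nu)[x]-2\la\lambda^*,p\ra-2\la b(\nu),x\ra+O(\omega t).\label{2.9}
\end{align}
\end{lemma}
\begin{proof}
We have $\|\Theta'(y)-\Pi_E\|\lesssim\omega$, and we choose $\delta_0$ so that this norm is at most $1/2$. The assertions about $\nu$ then follow from (\ref{2.3}). Taylor's formula gives
\[
G(x)-p=\Theta(y+u)-\Theta(y)=\Theta'(y)u+O(\|u\|^2)=\Pi_Eu+O(\omega\|u\|).
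\]
This implies (\ref{2.5}), and also
\[
f(x)+\la\lambda^*,u\ra=\ell(x,\lambda^*)-\la\lambda^*,p\ra+O(\omega\|u\|),\qquad f(x)+\la\lambda,u\ra=\ell(x,\nu)+O(\|u\|^2).
\]
The first equality in (\ref{2.7}) holds because $\Theta'(g(x))-\Theta'(y)=O(\|u\|)$. Expanding $\ell$ and $\nabla_x\ell$ at $x=0$ gives (\ref{2.6})--(\ref{2.8}). Subtracting (\ref{2.8}) from (\ref{2.6}) gives (\ref{2.9}).
\end{proof}

We shall measure the primal error by
\[
\psi(x):=\tfrac12\|x\|^2+\tfrac12\dist^2(x,C),\qquad\nabla\psi(x)=2x-\Pi_C(x).
\]
This function is strongly convex with modulus $1$, and satisfies $\frac12\|x\|^2\le\psi(x)\le\|x\|^2$ and $\|\nabla\psi(x)\|\le2\|x\|$. Inequality (\ref{2.11}) below resembles the weak Minty condition of \cite{DDJ}. Because $\psi$ gives half weight to critical directions, it holds even when $\lambda$ is far from $\bar\lambda$ and $W(\nu)$ is indefinite on $C$.

\begin{proposition}\label{prop:minty}
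Under (A2) there are $\kappa,\gamma>0$ and $\delta\in(0,\delta_0]$ such that
\begin{equation}\label{2.10}
f(x)+\la\bar\lambda,u\ra\ge\kappa\|x\|^2-\gamma\|u\|^2\quad\mbox{whenever }\|x\|\le\delta,\ g(x)-u\in K .
\end{equation}
If also $\|u\|\le\delta$ and $\lambda\in\mathcal N_K(g(x)-u)\cap B_M(0)$, then
$\Gamma(\lambda^*):=\la\nabla_xL(x,\lambda),\nabla\psi(x)\ra+2\la\lambda^*-\lambda,u\ra$ satisfies
\begin{align}
\Gamma(\bar\lambda)&\ge2\kappa\|x\|^2+\pi-2\gamma\|u\|^2,\label{2.11}\\
\Gamma(\lambda^*)&\ge-\beta(\|x\|^2+\|u\|^2)\quad\mbox{for all }\lambda^*\in\Lambda\cap B_M(0).\label{2.12}
\end{align}
\end{proposition}
\begin{proof}
When (\ref{2.7}) and (\ref{2.9}) are inserted, the terms $W(\nu)[x]$ and $\la b(\nu),x\ra$ cancel:
\[
\Gamma(\lambda^*)=W(\lambda^*)[x]-2\la\lambda^*,p\ra-\la b(\nu),\Pi_C(x)\ra+\la W(\nu)x,x-\Pi_C(x)\ra+O(\omega t).
\]
By (\ref{2.4}) we have $\la b(\nu),\Pi_C(x)\ra\le0$, so
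\begin{equation}\label{2.13}
\Gamma(\lambda^*)\ge W(\lambda^*)[x]-2\la\lambda^*,p\ra-\beta\big(\|x\|\dist(x,C)+\omega t\big).
\end{equation}
Since $\la\lambda^*,p\ra\le0$ and $\omega t\le2\|x\|^2+2\|u\|^2$, this proves (\ref{2.12}).

We claim that for any fixed $\beta$ there are $\kappa,\gamma,\delta>0$ with
\begin{equation}\label{2.14}
W(\bar\lambda)[x]+\pi+2\gamma\|u\|^2\ge2\kappa\|x\|^2+\beta\big(\|x\|\dist(x,C)+\omega t\big)
\end{equation}
whenever $\|x\|,\|u\|\le\delta$ and $g(x)-u\in K$. Otherwise there are $x_j,u_j$ violating (\ref{2.14}) with $\kappa=\delta=1/j$ and $\gamma=j$. Then
\[
\pi_j+2(j-\beta)\|u_j\|^2<(\|W(\bar\lambda)\|+2+3\beta)\|x_j\|^2 .
\]
Thus $x_j\ne0$ for large $j$, $u_j=o(\|x_j\|)$ and $\pi_j=o(\|x_j\|)$. Pass to a subsequence with $x_j/\|x_j\|\to d$. By (\ref{2.5}), $p_j/\|x_j\|\to Ad$. Hence $Ad\in Q$ and $\la\bar\lambda,Ad\ra=0$, that is, $d\in C$. Dividing the violated inequality by $\|x_j\|^2$ and letting $j\to\infty$ gives $W(\bar\lambda)[d]\le0$, contrary to (A2).

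Now (\ref{2.11}) follows from (\ref{2.13}) and (\ref{2.14}). For $\|u\|\le\delta$, (\ref{2.10}) follows from (\ref{2.6}) and (\ref{2.14}). For $\|u\|>\delta$ it holds after enlarging $\gamma$, since $f$ is bounded on $B_\delta(0)$.
\end{proof}

\subsection{Lipschitz properties of the multiplier mapping}

Assumption (A3) is the usual verifiable criterion for calmness of the multiplier mapping. We use it only through the next statement.

\begin{proposition}\label{prop:mult}
Under (A2) and (A3) there are $\tau,\varepsilon>0$ such that the following hold for $\nu\in N\cap B_{2M}(0)$ and $p\in Q$ with $\la\nu,p\ra=0$.
\begin{itemize}
\item[(a)] For each $b'\in C^\circ\cap B_\varepsilon(0)$ there is $\nu'\in N$ with $b(\nu')=b'$ and $\|\nu'-\nu\|\le\tau\|b'-b(\nu)\|$.
\item[(b)] If $\|b(\nu)\|<\varepsilon$, then for each $x\in X$ there is $d\in C$ with $\la b(\nu),d\ra=0$ and $\|x-d\|\le\tau\|Ax-p\|$.
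\item[(c)] Given $\hat\lambda\in\Lambda$ and $\epsilon'>0$, we have $-\la\hat\lambda,p\ra\le-\epsilon'\|\nu-\hat\lambda\|\la\bar\lambda,p\ra$ whenever $\nu$ lies in a small enough neighborhood of $\hat\lambda$, which does not depend on $p$.
\item[(d)] Each self-adjoint $W$ admits a constant $\tau_W$, independent of $\nu$, such that $|W[d]|\le\tau_W\|Wd+b(\nu)\|^2$ for all $d\in C$ with $\la b(\nu),d\ra=0$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $N=N_1\times N_2$, and let $P:=N_1\times\operatorname{span}N_2\subset E$. This cone is polyhedral. Choose $r>0$ with $B_r(\bar\lambda_2)\cap\operatorname{span}N_2\subset N_2$. For $s\ge0$ we have
\begin{equation}\label{2.15}
w\in P,\quad\dist(w,N)\le sr/2,\quad\nu^\circ\in P\cap B_{r/2}(\bar\lambda)\quad\Longrightarrow\quad w+s\nu^\circ\in N .
\end{equation}
This is clear for $s=0$ and for the first block. For $s>0$ and $n:=\Pi_N(w)$, the second block is $n_2+s\big(\nu_2^\circ+(w_2-n_2)/s\big)\in N_2+sN_2$.

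(a) The convex sets $N$ and $P$ agree near $\bar\lambda$, and $b(\bar\lambda)=0$. Hence $b(N)$ and $b(P)$ generate the same cone. Since $b(P)$ is a polyhedron containing $0$, that cone is polyhedral and agrees with $b(P)$ near $0$. By (\ref{2.4}) it equals $C^\circ$. In particular $C$ is polyhedral.

By Hoffman's lemma \cite{Hoffman} there is $\tau_0>0$ such that
\[
\dist\big(w,\{w'\in P\mid b(w')=b'\}\big)\le\tau_0\|b'-b(w)\|\quad\mbox{for all }w\in P,\ b'\in b(P).
\]
Take $\varepsilon\le r/(2\tau_0)$ with $C^\circ\cap B_\varepsilon(0)\subset b(P)$, and let $m:=\tau_0\|b'-b(\nu)\|$. There are $w,\nu^\circ\in P$ with $b(w)=b(\nu^\circ)=b'$, $\|w-\nu\|\le m$ and $\|\nu^\circ-\bar\lambda\|\le r/2$. Put $s:=2m/r$ and $\nu':=(w+s\nu^\circ)/(1+s)$. Then $b(\nu')=b'$, $\nu'\in N$ by (\ref{2.15}), and $\|\nu'-\nu\|\le m+s(3M+r)\lesssim m$.

(b) Let $b'\in C^\circ$ be close to $b(\nu)$, and take $\nu'$ from (a). Since $\la p,\nu'-\nu\ra\le0$,
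\[
\la x,b'-b(\nu)\ra=\la Ax,\nu'-\nu\ra\le\la Ax-p,\nu'-\nu\ra\le\tau\|Ax-p\|\,\|b'-b(\nu)\| .
\]
So the projection $h$ of $x$ onto $\mathcal T_{C^\circ}(b(\nu))$ satisfies $\|h\|^2=\la x,h\ra\le\tau\|Ax-p\|\,\|h\|$. By Moreau's decomposition, $d:=x-h$ lies in $\mathcal N_{C^\circ}(b(\nu))=C\cap b(\nu)^\perp$.

(c) Let $w:=2\nu-\hat\lambda$. Since $P$ is polyhedral, $w\in P$ for $\nu$ near $\hat\lambda$. Moreover $\dist(w,N)=o(\|\nu-\hat\lambda\|)$ as $\nu\to\hat\lambda$ in $N$. Indeed, any limit $h$ of the directions $(\nu-\hat\lambda)/\|\nu-\hat\lambda\|$ lies in $\mathcal T_N(\hat\lambda)$, so $\dist(\hat\lambda+sh,N)=o(s)$ by convexity. Thus (\ref{2.15}) gives $w+\epsilon'\|\nu-\hat\lambda\|\bar\lambda\in N$ for $\nu$ near $\hat\lambda$. The inner product of this vector with $p$ is nonpositive, which is the claim.

(d) Let $Y$ be the span of the face of $C$ that contains $d$ in its relative interior. Then $b(\nu)\perp Y$. With $W_Y:=\Pi_YW\Pi_Y$ and its pseudoinverse $W_Y^\dagger$, we have $W_Yd=\Pi_Y(Wd+b(\nu))$ and $W[d]=W_Y^\dagger[W_Yd]$. The claim follows because $C$ has finitely many faces.
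\end{proof}

\section{Convergence analysis for PALM}

We analyze the following inexact method, writing $z^k:=(x^k,\lambda^k)$ and $\bar z:=(\bar x,\bar\lambda)$.

\medskip
\noindent\textbf{Algorithm 3.1 (PALM).} Choose $z^0\in X\times H$, constants $c,\theta,\alpha>0$ and a tolerance $\eta\ge0$. For $k=0,1,\dots$, find $x^{k+1}$ such that, with $\phi_k$ from (\ref{1.2}) and $\lambda^{k+1}$ from (\ref{1.3}),
\begin{align}
\|\nabla\phi_k(x^{k+1})\|&\le\frac\eta c\left(\theta\|x^{k+1}-x^k\|+\|\lambda^{k+1}-\lambda^k\|\right),\label{3.1}\\
\phi_k(x^{k+1})&\le\phi_k(x^k),\label{3.2}\\
\|z^{k+1}-z^k\|_\theta&\le\alpha.\label{3.3}
\end{align}

Any descent method started at $x^k$ ensures (\ref{3.2}). Condition (\ref{3.3}) prevents jumps to remote solutions of the subproblem. It bounds the step by an arbitrarily large constant, whereas \cite{FS12,ZZ} bound it by a multiple of the KKT residual.

For $k\ge1$ put
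\[
u^k:=\frac{\lambda^k-\lambda^{k-1}}c,\quad v^k:=\frac\theta c(x^k-x^{k-1}),\quad s_k:=\|u^k\|+\|v^k\|,\quad\Delta_k:=\frac1c\|z^k-z^{k-1}\|_\theta .
\]
Then $\Delta_k^2=\|u^k\|^2+\|v^k\|^2/\theta$, so $s_k^2\le2\theta\Delta_k^2$ when $\theta\ge1$. With $e^k:=\nabla\phi_{k-1}(x^k)$, we have
\begin{equation}\label{3.4}
\nabla_xL(x^k,\lambda^k)=e^k-v^k,\qquad\|e^k\|\le\eta s_k,\qquad\lambda^k\in\mathcal N_K(g(x^k)-u^k).
\end{equation}
The quantities of Section 2.2 for $(x^k,u^k,\lambda^k)$ are denoted by $y^k,p^k,\nu^k,\omega_k,t_k,\pi_k$ and $\Gamma_k$.

\subsection{Solvability of the subproblems and convergence}

Assume (A2), and fix any $R>0$ and $\alpha\ge3R$. Set $M:=\|\bar\lambda\|+2R+\alpha$, and take $\kappa,\gamma,\delta$ from Proposition \ref{prop:minty}. In Sections 3.1 and 3.2 we require
\begin{equation}\label{3.5}
c\ge\theta\ge\max\Big\{1,\ 8\gamma,\ \frac M\delta,\ \frac{M^2}{\delta^2},\ \frac{3R^2}{\kappa\delta^2}\Big\},\qquad\eta^2\le\min\Big\{1,\frac\kappa8\Big\}.
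\end{equation}
Define $V_k(\lambda^*):=\theta\psi(x^k)+\|\lambda^k-\lambda^*\|^2$ and $V_k:=V_k(\bar\lambda)$. Note that $\frac12\|z^k-\bar z\|_\theta^2\le V_k\le\|z^k-\bar z\|_\theta^2$. The first result uses the comparison with $\bar x$ that also underlies \cite[Proposition 3.1]{ZZ}.

\begin{proposition}\label{prop:solv}
If $V_k\le R^2$, then every minimizer $x^{k+1}$ of $\phi_k$ over $B_\delta(\bar x)$ is an interior point and satisfies (\ref{3.1})--(\ref{3.3}).
\end{proposition}
\begin{proof}
By (\ref{2.1}), $\phi_k(x^{k+1})\le\phi_k(0)\le\frac\theta{2c}\|x^k\|^2$. Using (\ref{2.1}) and (\ref{2.10}) on the left gives
\[
\kappa\|x^{k+1}\|^2+\la\lambda^k-\bar\lambda,u^{k+1}\ra+\Big(\frac c2-\gamma\Big)\|u^{k+1}\|^2+\frac\theta{2c}\|x^{k+1}-x^k\|^2\le\frac\theta{2c}\|x^k\|^2 .
\]
The inner product is at least $-\frac c8\|u^{k+1}\|^2-\frac2c\|\lambda^k-\bar\lambda\|^2$, and $\gamma\le c/8$. Multiplying by $4c$, we obtain, for any $z^k$,
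\begin{equation}\label{3.6}
4c\kappa\|x^{k+1}\|^2+\|\lambda^{k+1}-\lambda^k\|^2+2\theta\|x^{k+1}-x^k\|^2\le2\theta\|x^k\|^2+8\|\lambda^k-\bar\lambda\|^2 .
\end{equation}
The right-hand side is at most $8V_k\le8R^2$. This gives (\ref{3.3}) and $\|x^{k+1}\|<\delta$, hence $\nabla\phi_k(x^{k+1})=0$. Finally, (\ref{3.2}) holds because $\|x^k\|\le R\sqrt{2/\theta}\le\delta$.
\end{proof}

\begin{proposition}\label{prop:conv}
Let $\|z^0-\bar z\|_\theta\le R$. Every step of Algorithm 3.1 satisfies
\begin{equation}\label{3.7}
V_{k-1}-V_k\ge c\big(\kappa\|x^k\|^2+\pi_k\big)+\tfrac14c^2\Delta_k^2 ,
\end{equation}
and every generated sequence converges to $\hat z=(\bar x,\hat\lambda)$ for some $\hat\lambda\in\Lambda$.
\end{proposition}
\begin{proof}
Suppose inductively that $V_{k-1}\le R^2$. By (\ref{3.3}) and (\ref{3.5}),
\[
\|\lambda^k\|\le M,\qquad\|x^k\|\le M/\sqrt\theta\le\delta,\qquad\|u^k\|\le\alpha/c\le\delta .
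\]
So Proposition \ref{prop:minty} applies. Strong convexity of $\psi$ and (\ref{3.4}) give
\begin{equation}\label{3.8}
V_{k-1}(\lambda^*)-V_k(\lambda^*)\ge c\,\Gamma_k(\lambda^*)-c\la e^k,\nabla\psi(x^k)\ra+\frac{c^2}{2\theta}\|v^k\|^2+c^2\|u^k\|^2 .
\end{equation}
Here $\la e^k,\nabla\psi(x^k)\ra\le2\eta s_k\|x^k\|\le\kappa\|x^k\|^2+\frac14(\|v^k\|^2+\|u^k\|^2)$. Taking $\lambda^*=\bar\lambda$ and using (\ref{2.11}) and (\ref{3.5}), we get (\ref{3.7}). In particular $V_k\le R^2$.

By (\ref{3.7}), the sequences $x^k$, $u^k$, $v^k$ are square summable. Let $\hat\lambda$ be a cluster point of $\{\lambda^k\}$. By (\ref{3.4}), $\hat\lambda\in\Lambda\cap B_M(0)$. By (\ref{3.8}) and (\ref{2.12}), the increments of $V_k(\hat\lambda)$ are bounded above by a summable sequence. Hence $V_k(\hat\lambda)$ converges. Its limit is $0$, since this is so along a subsequence.
\end{proof}

\subsection{The linear rate}

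Assume (A3) as well, and fix a sequence as in Proposition \ref{prop:conv}. Define
\[
\rho_k:=\sup_{j\ge k}\|z^j-\hat z\|_\theta,\qquad S_k:=c\sum_{j>k}\Delta_j^2,\qquad\hat W:=W(\hat\lambda),\qquad b^j:=b(\nu^j).
\]
Both $\rho_k$ and $S_k$ are finite and tend to $0$.

Two kinds of constants must be kept apart. As before, $\beta$, $O(\cdot)$ and $\lesssim$ do not depend on $c$, $\theta$, $\eta$ or the sequence. The letter $\hat\beta$ denotes constants that may depend on all of these, but not on the iteration indices. Each estimate below is asserted for all $k$ beyond an index that may depend on the sequence. In particular we assume $\rho_k\le1$.

Since $V_k-\lim_jV_j\le\rho_k^2+2R\rho_k$, summing (\ref{3.7}) gives the first of the bounds
\begin{equation}\label{3.9}
c\sum_{j>k}\big(\|x^j\|^2+\pi_j\big)\lesssim\rho_k,\qquad\|x^j\|\le\frac{\rho_k}{\sqrt\theta},\qquad\|\nu^j-\hat\lambda\|\lesssim\rho_k+\|u^j\|\qquad(j\ge k).
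\end{equation}
The other two follow from the definition of $\rho_k$ and Lemma \ref{lem:exp}.

By (\ref{2.7}) and (\ref{3.4}), $\|b^j\|\lesssim s_j+\|x^j\|\to0$. So Proposition \ref{prop:mult}(b) and (\ref{2.5}) provide $d^j\in C$ with
\[
\la b^j,d^j\ra=0,\qquad\|x^j-d^j\|\lesssim t_j .
\]
For $j\ge k$ we have $t_j\le s_j+\rho_k\|x^j\|$, and (\ref{2.7}) and (\ref{3.9}) give $\|\hat Wd^j+b^j\|\lesssim s_j+\rho_k\|x^j\|$. With Proposition \ref{prop:mult}(d), this yields
\begin{equation}\label{3.10}
|\hat W[d^j]|+\|\hat Wd^j+b^j\|^2+s_j^2+t_j^2\le\hat\beta\big(\Delta_j^2+\rho_k^2\|x^j\|^2\big)\qquad(j\ge k).
\end{equation}

We first bound the dual step. The idea is that $\nu^k$ is nearly the projection of $\nu^{k-1}$ onto the moving set $\{\nu\in N\mid b(\nu)=b^k\}$, as in Moreau's catching-up scheme \cite{Moreau}.

\begin{lemma}\label{lem:dual}
For all large $k$,
\begin{equation}\label{3.11}
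\|u^k\|^2\lesssim\|x^k\|^4+\theta^{-1}\big(\Delta_k^2+\Delta_{k-1}^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Put
\[
m:=\|x^k-x^{k-1}\|+s_k+s_{k-1}+c\,\omega_k\|u^k\|,\qquad w:=\nu^k-\nu^{k-1},\qquad D_k:=(\Theta'(y^k)-\Pi_E)^* .
\]
Then $\lambda^k=\nu^k+D_k\nu^k$, so
\[
cu^k-w=D_kw+(D_k-D_{k-1})\nu^{k-1}.
\]
We have $\|D_k\|\le\frac12$, $\|D_k\|\lesssim\omega_k$ and $\|D_k-D_{k-1}\|\lesssim\|y^k-y^{k-1}\|\lesssim m$. It follows that $\|w\|\lesssim c\|u^k\|+m$. Hence $\omega_k\|w\|\lesssim m$ and $\|cu^k-w\|\lesssim m$. Next,
\[
\nabla_x\ell(x^k,\nu^k)-\nabla_x\ell(x^{k-1},\nu^{k-1})=A^*w+O\big(\|x^k\|\,\|w\|+\|x^k-x^{k-1}\|\big),
\]
and the left-hand side is $O(s_k+s_{k-1})$ by (\ref{2.7}) and (\ref{3.4}). Therefore $\|b^k-b^{k-1}\|=\|A^*w\|\lesssim m$.

Proposition \ref{prop:mult}(a) gives $\nu'\in N$ with $b(\nu')=b^k$ and $\|\nu'-\nu^{k-1}\|\lesssim m$. The vector $h:=\nu^k-\nu'\in E$ satisfies
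\[
A^*h=0,\qquad\la p^k,h\ra\ge0,\qquad\|h-cu^k\|\lesssim m .
\]
Pairing (\ref{2.5}) with $h$ shows that $\la u^k,h\ra\le\beta(\|x^k\|^2+\omega_k\|u^k\|)\|h\|$. Thus
\[
\|h\|^2=\la cu^k,h\ra+\la h-cu^k,h\ra\lesssim\big(c\|x^k\|^2+m\big)\|h\| ,
\]
and so $c\|u^k\|\lesssim c\|x^k\|^2+m$. Since $\omega_k\to0$, the last term of $m$ can be absorbed on the left. Dividing by $c$, and using $\|x^k-x^{k-1}\|/c=\|v^k\|/\theta$ and $c\ge\theta$, we get
\[
\|u^k\|\lesssim\|x^k\|^2+(s_k+s_{k-1})/\theta .
\]
Now square, and use $s_j^2\le2\theta\Delta_j^2$.
\end{proof}

The next proposition bounds the remaining motion $S_k$ from above and from below. Both bounds involve $\rho_k^3$, and for large $\theta$ the coefficient in the upper bound is the smaller one.

\begin{proposition}\label{prop:two}
There is $\theta_1$, depending only on the problem data, $\bar\lambda$ and $M$, such that for $\theta\ge\theta_1$ and all large $k$,
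\begin{align}
S_k&\le\hat\beta\Delta_k^2+\beta\theta^{-1}\rho_k^3,\label{3.12}\\
\rho_k^2&\le\hat\beta\big(S_k+\rho_k^3\big)+\beta\theta^{-1/2}\rho_k^2+\beta\big(1+\eta\sqrt\theta\big)\sqrt{S_k\rho_k}.\label{3.13}
\end{align}
\end{proposition}
\begin{proof}
We begin with (\ref{3.12}). Let $F_j:=f(x^j)+\la\lambda^j,u^j\ra$, so that $F_j\to0$. By (\ref{2.1}),
\[
\mathcal L(x^j,\lambda^{j-1},c)=F_j-\frac c2\|u^j\|^2,\qquad\mathcal L(x^{j-1},\lambda^{j-1},c)\le F_{j-1}+\frac c2\|u^{j-1}\|^2 .
\]
Hence (\ref{3.2}) implies $\frac c\theta\|v^j\|^2\le2(F_{j-1}-F_j)+c\|u^{j-1}\|^2+c\|u^j\|^2$. Sum over $j>k$ and apply (\ref{3.11}). Since $c\sum_{j>k}\|x^j\|^4\lesssim\rho_k^3/\theta$ by (\ref{3.9}), we obtain
\begin{equation}\label{3.14}
S_k\le2F_k+c\Delta_k^2+3c\sum_{j>k}\|u^j\|^2\le2F_k+c\Delta_k^2+\frac\beta\theta\big(\rho_k^3+S_k+c\Delta_k^2\big).
\end{equation}
Let $\theta_1:=2\beta$ for this $\beta$. Then the term $S_k$ on the right can be absorbed.

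To bound $F_k$, use (\ref{2.8}), (\ref{3.9}) and $\la b^k,d^k\ra=0$:
\begin{align*}
F_k&=\la b^k,x^k\ra+\tfrac12\hat W[x^k]+O\big(\rho_k\|x^k\|^2+t_k^2\big)\\
&=\tfrac12\hat W[d^k]+\la\hat Wd^k+b^k,x^k-d^k\ra+O\big(\rho_k\|x^k\|^2+t_k^2\big).
\end{align*}
By (\ref{3.10}), $F_k\le\hat\beta\Delta_k^2+(\hat\beta\rho_k+\beta)\rho_k\|x^k\|^2$. For large $k$ we have $\hat\beta\rho_k\le1$, and $\|x^k\|^2\le\rho_k^2/\theta$. Substituting in (\ref{3.14}) proves (\ref{3.12}).

For (\ref{3.13}), consider the energy $\mathcal E_j:=\frac\theta2\|x^j\|^2+\|\lambda^j-\hat\lambda\|^2$, and let $j>k$. Expanding the squares gives
\[
\mathcal E_{j-1}-\mathcal E_j\le cJ_j+c^2\Delta_j^2,\qquad J_j:=-\la v^j,x^j\ra+2\la\hat\lambda-\lambda^j,u^j\ra .
\]
Insert (\ref{3.4}), (\ref{2.7}) and (\ref{2.9}) with $\lambda^*=\hat\lambda$. The terms $W(\nu^j)[x^j]$ cancel again, leaving
\[
J_j=\hat W[x^j]-\la b^j,x^j\ra-2\la\hat\lambda,p^j\ra-\la e^j,x^j\ra+O(\omega_jt_j).
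\]
We estimate the terms as follows.
\begin{itemize}
\item We have $\hat W[x^j]=\hat W[d^j]+O(\omega_jt_j)$ and $\la b^j,x^j\ra=\la b^j,x^j-d^j\ra=O((s_j+\|x^j\|)t_j)$. Also
\[
\omega_jt_j\le(s_j+\|x^j\|)t_j\le s_j^2+t_j^2+\|x^j\|^3+\Delta_j\|x^j\| .
\]
\item By (\ref{3.4}) and $\eta\le1$, $|\la e^j,x^j\ra|\le(1+\eta\sqrt\theta)\Delta_j\|x^j\|$.
\item Since $j>k$, we have $\|u^j\|\le2\rho_k$, so $\|\nu^j-\hat\lambda\|\lesssim\rho_k$. Proposition \ref{prop:mult}(c) with $\epsilon'=\theta^{-1/2}$ gives $-\la\hat\lambda,p^j\ra\lesssim\theta^{-1/2}\rho_k\pi_j$.
\end{itemize}
Together with (\ref{3.10}) and $\|x^j\|\le\theta^{-1/2}\rho_k$, these show that
\[
\mathcal E_{j-1}-\mathcal E_j\le\hat\beta c\big(\Delta_j^2+\rho_k^2\|x^j\|^2\big)+\beta\theta^{-1/2}\rho_k\,c\big(\|x^j\|^2+\pi_j\big)+\beta\big(1+\eta\sqrt\theta\big)c\Delta_j\|x^j\| .
\]
The right-hand side is nonnegative and $\mathcal E_j\to0$. Its sum over $j>k$ therefore bounds every $\mathcal E_i$ with $i\ge k$, and hence bounds $\rho_k^2/2$. By (\ref{3.9}) and the Cauchy--Schwarz inequality, $c\sum_{j>k}\Delta_j\|x^j\|\lesssim\sqrt{S_k\rho_k}$. Estimating the other sums by (\ref{3.9}) gives (\ref{3.13}).
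\end{proof}

We can now prove the main result.

\begin{theorem}[Linear convergence from arbitrary initial multipliers]\label{thm:main}
Suppose that (A1) and (A2) hold. Let $R>0$ and $\alpha\ge3R$ be arbitrary. There are $\bar\theta,\bar\eta,\delta>0$ such that the following hold for all $c\ge\theta\ge\bar\theta$, all $\eta\in[0,\bar\eta]$, and every starting point with
\[
\theta\|x^0-\bar x\|^2+\|\lambda^0-\bar\lambda\|^2\le R^2 .
\]
\begin{itemize}
\item[(a)] Algorithm 3.1 is well defined: at each iteration, every minimizer of $\phi_k$ over $B_\delta(\bar x)$ satisfies (\ref{3.1})--(\ref{3.3}).
\item[(b)] Every sequence generated by Algorithm 3.1 converges to $\hat z=(\bar x,\hat\lambda)$ for some $\hat\lambda\in\Lambda$.
\item[(c)] If (A3) also holds, in particular if $K$ is polyhedral, then every such sequence converges R-linearly. More precisely, there are $\hat\beta>0$ and $q\in(0,1)$, depending on the sequence, such that for all large $k$,
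\[
\|z^k-\hat z\|\le\hat\beta q^k\qquad\mbox{and}\qquad\|z^k-\hat z\|\le\hat\beta\|z^k-z^{k-1}\| .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Parts (a) and (b) follow from Propositions \ref{prop:solv} and \ref{prop:conv}. For (c), let $\theta\ge\theta_1$. By (\ref{3.12}),
\[
\sqrt{S_k\rho_k}\le\hat\beta\Delta_k\sqrt{\rho_k}+\beta\theta^{-1/2}\rho_k^2 .
\]
Substituting this and (\ref{3.12}) in (\ref{3.13}) gives, for all large $k$,
\[
\rho_k^2\le\hat\beta\big(\Delta_k^2+\Delta_k\sqrt{\rho_k}+\rho_k^3\big)+\beta\big(\theta^{-1/2}+\eta\big)\rho_k^2 .
\]
This $\beta$ does not depend on the parameters or the sequence. We may therefore choose $\bar\theta\ge\theta_1$ and $\bar\eta>0$, consistently with (\ref{3.5}), so that $\beta(\bar\theta^{-1/2}+\bar\eta)\le1/2$. For large $k$ we also have $\hat\beta\rho_k\le1/4$. Hence $\rho_k^2\le\hat\beta(\Delta_k^2+\Delta_k\sqrt{\rho_k})$. Whichever term on the right is larger, and since $\rho_k\le1$, it follows that
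\[
\rho_k^3\le\hat\beta\Delta_k^2 .
\]
Now (\ref{3.12}) becomes $S_k\le\hat\beta\Delta_k^2$. Since $c\Delta_k^2=S_{k-1}-S_k$, there is $q\in(0,1)$ with $S_k\le q^2S_{k-1}$ for all large $k$. Consequently
\[
\|z^k-\hat z\|_\theta\le c\sum_{j>k}\Delta_j\le\sqrt c\sum_{j\ge k}\sqrt{S_j}\le\frac{\sqrt{cS_k}}{1-q}.
\]
Both estimates in (c) follow.
\end{proof}

If the subproblems are solved globally, the primal starting point can be arbitrary too.

\begin{corollary}\label{cor:global}
Suppose that (A1)--(A3) hold, that $\bar x$ is the unique global solution of (\ref{1.1}), and that $f+c_0\dist^2(g(\cdot),K)$ has bounded sublevel sets for some $c_0\ge0$. For every $R_0>0$ there is $\bar\theta$ such that, for each $\theta\ge\bar\theta$ and all sufficiently large $c$, the PALM with globally minimized subproblems converges R-linearly to a point of $\{\bar x\}\times\Lambda$ from every $z^0\in B_{R_0}(\bar z)$.
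\end{corollary}
\begin{proof}
Take the constants of Theorem \ref{thm:main} for $R=4R_0$ and $\alpha=3R$, and fix $\theta\ge\bar\theta$. By (\ref{2.1}),
\[
\mathcal L(x,\lambda,c)\ge f(x)+\frac c4\dist^2(g(x),K)-\frac1c\|\lambda\|^2 .
\]
So for $c\ge4c_0$ the function $\phi_k$ has global minimizers $x$. Comparison with $\phi_k(0)$ shows that they satisfy $f(x)+\frac c4\dist^2(g(x),K)\le\|z^k\|_\theta^2/c$. Let $c\to\infty$ with $z^k$ ranging over $B_{2R}(\bar z)$. These minimizers stay bounded, and their cluster points are feasible with $f\le0$, hence equal to $0$. Thus they all lie in $B_\delta(0)$ once $c$ is large.

Assume also $c\kappa\ge\theta^2$. Then $4\theta\la x^0,x^1\ra\le4c\kappa\|x^1\|^2+\|x^0\|^2$, and (\ref{3.6}) with $k=0$ gives
\[
\|\lambda^1-\lambda^0\|^2+2\theta\|x^1\|^2\le\|x^0\|^2+8\|\lambda^0-\bar\lambda\|^2\le8R_0^2 .
\]
Hence $\|z^1-\bar z\|_\theta\le R$. By induction with Propositions \ref{prop:solv} and \ref{prop:conv}, the later iterates remain in $B_{2R}(\bar z)$ and satisfy (\ref{3.1})--(\ref{3.3}). Theorem \ref{thm:main} applies with starting point $z^1$.
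\end{proof}

\subsection{The limiting multiplier}

In this subsection $K=\{0\}$. Then $G=g$, $C=\ker A$ and $W(\lambda)=\nabla^2_{xx}L(\bar x,\lambda)$. A multiplier $\lambda$ is critical if the form $W(\lambda)$ is degenerate on $\ker A$ \cite{IS15}, so the SOSC implies noncriticality. We call a sequence \emph{exact} if each $x^{k+1}$ is a local minimizer of $\phi_k$ and $\lambda^{k+1}$ is given by (\ref{1.3}).

A critical limit cannot be excluded for every start, since one may start at such a point. We show that it is exceptional. The proof uses Perron's method for stable manifolds, in the spirit of the saddle avoidance theorem of \cite{LSJR}. At a critical multiplier the relevant eigenvalue is neutral rather than unstable, so the argument needs the linear rate from Theorem \ref{thm:main}.

\begin{theorem}[Avoidance of critical multipliers]\label{thm:ae}
Let $K=\{0\}$, assume (A1), and fix any $c,\theta>0$. There is a Lebesgue null set $\mathcal Z\subset X\times H$ such that, if an exact sequence starts outside $\mathcal Z$ and converges R-linearly to $(\bar x,\hat\lambda)$, then the SOSC holds at $\hat\lambda$. Consequently:
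\begin{itemize}
\item[(a)] In Theorem \ref{thm:main} and Corollary \ref{cor:global}, for almost every starting point, every exact sequence generated by the method converges to a multiplier that satisfies the SOSC.
\item[(b)] If (A2) fails, then for almost every starting point no exact sequence converges R-linearly to a point of $\{\bar x\}\times\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\mu:=\theta/c$. An exact sequence satisfies $z^k=\Phi(z^{k+1})$, where
\[
\Phi(x,\lambda):=\big(x+\mu^{-1}\nabla_xL(x,\lambda),\ \lambda-cg(x)\big)
\]
has a locally Lipschitz derivative. If the sequence converges to $(0,\hat\lambda)$, then $\hat\lambda\in\Lambda$. Passing to the limit in $\nabla^2\phi_k(x^{k+1})\succeq0$ also gives $W(\hat\lambda)+cA^*A+\mu I\succeq0$. Let $\mathcal B$ be the set of multipliers that satisfy this inequality and violate the SOSC. Fix $\nu\in\mathcal B$ and $q\in(0,1)$. In this proof constants may depend on $\nu,q,c,\theta$.

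Write $\lambda=\nu+\xi+\chi$ with $\xi\in\operatorname{rge}A$ and $\chi\in\ker A^*$, and let $\zeta:=(x,\xi)\in Z:=X\times\operatorname{rge}A$. In these coordinates
\[
\Phi(\zeta,\chi)=(T\zeta,\chi)+\Psi(\zeta,\chi),\qquad T(x,\xi):=\big(x+\mu^{-1}(W(\nu)x+A^*\xi),\ \xi-cAx\big).
\]
Here $\Psi'(0,0)=0$, and $\Psi(0,\chi)=0$ for all $\chi$. Hence, when all four arguments have norm at most $\varepsilon\le1$,
\begin{equation}\label{3.15}
\|\Psi(\zeta,\chi)-\Psi(\tilde\zeta,\tilde\chi)\|\lesssim\varepsilon\|\zeta-\tilde\zeta\|+\|\zeta\|\,\|\chi-\tilde\chi\| .
\end{equation}

We claim that $T$ has an eigenvalue in $[0,1]$. Suppose first that $W(\nu)$ is positive semidefinite on $\ker A$. Since the SOSC fails, some nonzero $d\in\ker A$ has $W(\nu)d\perp\ker A$. Then $W(\nu)d+A^*\xi=0$ for some $\xi\in\operatorname{rge}A$, and $T(d,\xi)=(d,\xi)$. Otherwise, the least eigenvalue of $W(\nu)+(c/s)A^*A+\mu sI$ is negative for small $s>0$ and nonnegative for $s=1$. So this operator has a null vector $d\neq0$ for some $s\in(0,1]$. Then $(d,cAd/s)$ is an eigenvector of $T$ with eigenvalue $1-s$.

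Choose $r\in(q,1)$ such that $rT$ has no eigenvalue of modulus $1$. Split $Z=Z_1\oplus Z_2$ according to the eigenvalues of $rT$ inside and outside the unit circle, with associated projections $P_1,P_2$. By the claim, $Z_1\ne\{0\}$. Let $\Omega(\nu,q)$ be the set of initial points of sequences satisfying
\[
z^k=\Phi(z^{k+1}),\qquad\|\zeta^k\|\le\varepsilon q^k,\qquad\|\chi^k\|\le\varepsilon\qquad(k\ge0).
\]
For two such sequences put $w^k:=r^{-k}(\zeta^k-\tilde\zeta^k)$ and $m:=\sup_k(\|w^k\|+\|\chi^k-\tilde\chi^k\|)<\infty$. By (\ref{3.15}),
\[
w^k=rTw^{k+1}+O(\varepsilon m),\qquad\chi^{k+1}-\tilde\chi^{k+1}=\chi^k-\tilde\chi^k+O(\varepsilon r^km).
\]
Iterating the first relation toward infinity on $Z_1$ gives $\|P_1w^k\|\lesssim\varepsilon m$. Solving it for $P_2w^{k+1}$ and iterating from $0$ gives $\|P_2w^k\|\lesssim\|P_2w^0\|+\varepsilon m$. Summing the second relation, we conclude that
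\[
m\lesssim\|P_2w^0\|+\|\chi^0-\tilde\chi^0\|+\varepsilon m .
\]
Fix $\varepsilon=\varepsilon(\nu,q)>0$ so small that the last term can be absorbed. Then $\Omega(\nu,q)$ is a Lipschitz graph over a subset of $Z_2\times\ker A^*$, and so is a null set.

For each rational $q\in(0,1)$, cover $\mathcal B$ by countably many open balls with centers $\nu_{q,i}\in\mathcal B$ and radii $\varepsilon(\nu_{q,i},q)$. Let $\mathcal Z$ be the union of the sets $\Phi^n(\Omega(\nu_{q,i},q))$ over all $q$, $i$ and $n\ge0$. Locally Lipschitz maps preserve null sets, so $\mathcal Z$ is null. If an exact sequence converges R-linearly to $(0,\hat\lambda)$ with $\hat\lambda\in\mathcal B$, then $z^n\in\Omega(\nu_{q,i},q)$ for some $q$, $i$ and $n$. Hence $z^0=\Phi^n(z^n)\in\mathcal Z$. This proves the first assertion. Statements (a) and (b) follow, because (A3) holds for $K=\{0\}$.
\end{proof}

\begin{remark}
Under Theorem \ref{thm:ae}(a), the iterates eventually enter every neighborhood of a KKT point satisfying the SOSC. The PALM thus produces the starting point that the local theories assume. From any late enough iterate one can switch to increasing penalties \cite{FS12,IS22,ZZ} or to stabilized sequential quadratic programming \cite{FS10}, and the superlinear convergence results of those papers apply.
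\end{remark}

Finally, we show that neither the lower bound on $\theta$ nor the Lipschitz condition in (A1) can be dropped. Let $X=H=\mathbb R$, $K=\{0\}$, $g(x)=x^2/2$, and
\[
f_1(x):=\tfrac23|x|^3,\qquad f_2(x):=\tfrac23|x|^3+|x|^{5/2}.
\]
For both objectives $\bar x=0$ and $\Lambda=\mathbb R$, the SOSC holds at every $\lambda>0$, and $\lambda=0$ is critical. The function $f_1$ satisfies (A1), whereas $f_2$ is $\mathcal C^2$ with a non-Lipschitz second derivative.

\begin{proposition}\label{prop:example}
Let $c>0$. Suppose that $f=f_1$ and $0\le\theta\le2$, or that $f=f_2$ and $\theta\ge0$. There is $r>0$ such that, whenever $0<x^0<-\lambda^0<r$, the method (\ref{1.2})--(\ref{1.3}) with globally minimized subproblems converges to $(0,0)$, and
\[
|\lambda^k|\ge\big(|\lambda^0|^{-1}+ck/2\big)^{-1}\quad\mbox{for all }k .
\]
\end{proposition}
\begin{proof}
Choose $r$ with $f'(x)\ge(1+\theta/2)x^2$ on $(0,r)$, and put $l_k:=-\lambda^k$. We show by induction that $0<x^k\le l_k<r$.

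If $\theta>0$, then $\phi_k(x)<\phi_k(-x)$ for $x>0$ and $\phi_k'(0)<0$, so $x^{k+1}>0$. If $\theta=0$, then $\phi_k$ is even and $\phi_k''(0)<0$. The sign of $x^{k+1}\ne0$ then has no effect on later iterates, and we take it positive. In both cases
\begin{equation}\label{3.16}
l_{k+1}=l_k-\frac c2(x^{k+1})^2,\qquad\theta(x^{k+1}-x^k)=c\big(l_{k+1}x^{k+1}-f'(x^{k+1})\big).
\end{equation}
If $x^{k+1}>x^k$, then $l_{k+1}x^{k+1}\ge f'(x^{k+1})\ge2(x^{k+1})^2$. So $x^{k+1}<r$ in any case. By (\ref{3.16}) and the choice of $r$,
\[
(\theta+cx^{k+1})(l_{k+1}-x^{k+1})\ge\theta(l_k-x^k)\ge0 ,
\]
which completes the induction.

It follows that $\sum_k(x^k)^2<\infty$, so $x^k\to0$. If $\lim_kl_k>0$, then (\ref{3.16}) and $f'(x)=o(x)$ give $\theta(x^{k+1}-x^k)>0$ for all large $k$, which is impossible. Thus $l_k\to0$. Lastly, $l_k-l_{k+1}\le\frac c2l_kl_{k+1}$, that is, $1/l_{k+1}\le1/l_k+c/2$.
\end{proof}

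For the ALM, rescaling the constraint only changes $c$. Hence no choice of scaling and fixed penalty restores a linear rate for $f_1$, whereas by Theorem \ref{thm:main} a large proximal weight does.

\section{Conclusion}

We have shown that the PALM with a large proximal weight does not need a good multiplier estimate. One multiplier satisfying the SOSC gives convergence from any bounded set of initial multipliers. The convergence is R-linear for all nonlinear programs with locally Lipschitz second derivatives, and for conic programs that also have a partially strictly complementary multiplier. For equality constraints, the exact method avoids critical multipliers from almost every starting point, and the second-order hypothesis is necessary. The ALM has neither the rate guarantee nor the avoidance property.

Our contraction factor depends on the limit, and we prove an R-linear rather than a Q-linear rate. For non-polyhedral $K$, assumption (A3) is stronger than the calmness condition used in the local result of \cite{ZZ}. We do not know whether calmness at every multiplier suffices for Theorem \ref{thm:main}(c).

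\end{document}
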